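# Top-Two Thompson Sampling Is Competitive with the Bayes-Optimal Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much an experimenter loses by using a simple sampling rule, instead of dynamic programming, to identify the best of $k$ designs. Russo (2016) introduced top-two Thompson sampling and proved that, with a fair coin, its asymptotic error exponent is at least half the optimal one. We prove a guarantee with almost the same constant and no limit. Suppose each measurement costs $c$ and a wrong selection costs one. Then top-two Thompson sampling, unchanged and paired with a simple stopping rule, has Bayes risk at most $2.66$ times that of the optimal policy. This holds for every $k$, every $c$, and all priors and observation processes that are independent across designs.

We also determine the best possible constant. Among policies that consult only posterior distributions, the optimal worst-case ratio is exactly $2/(1-e^{-2})\approx 2.31$, and a reweighted form of top-two sampling attains it. Separate bounds control the sample size and the error probability. Finally, we prove Russo's factor-two conjecture for identifying the top $m$ designs.

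## 1 Introduction

An experimenter has $k$ designs of unknown quality and a prior belief about each. She buys noisy measurements one at a time and eventually names the design she believes is best. Dynamic programming gives the optimal trade-off between measurements and mistakes, but its state space grows exponentially with $k$. So she uses a heuristic, and would like to know what this costs her.

A prominent heuristic is the *top-two Thompson sampling* (TTTS) of Russo (2016). It draws a candidate for the best design from the posterior, draws again until a different candidate appears, and measures one of the two at random. Its theory concerns a fixed problem as the error probability tends to zero. Many experiments are far from that limit.

- *Online tests* end at moderate confidence, often with the leading variants nearly tied.
- *Simulation studies* may have more designs than can ever be measured.
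- *Clinical programs* begin with informative priors and collect different kinds of evidence at different stages. An error exponent reflects neither.

We show that *TTTS is within a small universal factor of the Bayes-optimal policy in all such problems, provided the designs are independent.* There are three main results.

1. **Comparison with every policy.** Suppose some policy takes $n$ measurements on average and errs with probability $\delta$. TTTS, stopped by a rule with one parameter $H$, takes at most $\kappa n+\delta H$ measurements on average and errs with probability at most $\delta+\kappa n/H$, where $\kappa=1+\sqrt2$.

2. **Bayes risk.** With a suitable random choice of $H$, the expected sampling cost plus error probability of TTTS is at most $2.66$ times the minimum over all policies. The sampling rule does not depend on the cost.

3. **The optimal constant.** No policy that consults only posterior distributions guarantees a ratio below $2/(1-e^{-2})\approx2.31$. A variant of TTTS, which we call *pivotal sampling*, attains this ratio. The bound for the original rule is within 15% of it.

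### 1.1 Main Contributions

To our knowledge, these are the first finite-sample guarantees for TTTS relative to the Bayes-optimal policy. They require no exponential family, no gap between designs and no regularity of the prior. Repeated measurements of a design need not be independent or identically distributed.

The proof rests on one fact. Run TTTS and any competing policy on the same data. Let $\varepsilon$ be the current posterior error probability of TTTS, and let $e$ be the posterior probability that the competitor errs. Then the next measurement of TTTS is one that the competitor also takes with probability at least $(1-e/\varepsilon)/\kappa$. So while any policy has a substantial advantage, TTTS spends a constant fraction of its effort reproducing that policy's experiment.

The main guarantees are averages under the prior. They do not bound the risk at each fixed vector of qualities.

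### 1.2 Related Literature

**Top-two algorithms.** Russo (2016) characterized the exponent at which the posterior converges under three top-two rules. Later work proved asymptotic sample-complexity guarantees (Qin et al., 2017; Shang et al., 2020; Jourdan et al., 2022) and removed the need to tune the coin (You et al., 2023; Bandyopadhyay et al., 2024). Jourdan and Degenne (2023) gave a non-asymptotic frequentist bound for a top-two rule based on upper confidence bounds. For Gaussian observations, the instance-wise frequentist sample complexity is now known up to constants (Aronow et al., 2026; Yao et al., 2026). None of these works uses the Bayes-optimal policy as its benchmark.

**Bayesian sample complexity.** The objective of sampling cost plus terminal loss is classical (Chernoff, 1959; Chick and Frazier, 2012). Jang et al. (2024) constrain the prior-averaged error instead. They show that frequentist procedures, including top-two algorithms, can be arbitrarily suboptimal, and they give an elimination method that is optimal up to a logarithmic factor in their model. Russo and Pacchiano (2026) relate the optimal rate to the prior mass near ties. Huang et al. (2026) obtain asymptotic results for Gaussian models with abstention. Our results show that TTTS needs only a different stopping rule to be competitive under the prior.

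**Competitive analysis of Thompson sampling.** The closest work is that of Sellke and Valiant (2026). Settling a conjecture of Guha and Munagala (2014), they prove that ordinary Thompson sampling plays suboptimal arms at most twice as often, in expectation, as any other policy. We use their model of independent arms. Like them, we credit a measurement when a competing policy would also have taken it.

Their objective does not charge for measuring the best arm. Applied to a policy that experiments and then commits, their theorem bounds the error after $T$ measurements by $2\delta+2n/T$. This is of order $\delta$ only when $T$ is of order $n/\delta$, whereas we need order $n$. Section 4 shows that ordinary Thompson sampling has an unbounded ratio for our objective.

**Decision trees and stopping rules.** Lemma 1 is a form of the inequality of O'Donnell, Saks, Schramm and Servedio (2005), and its proof is their hybrid argument. Blanc et al. (2021) used that inequality to analyze strategies for priced queries. Finding an extreme value with noiseless queries was studied by Kahan (1991), Chaplick et al. (2021) and Al-Thani and Nagarajan (2025). Our stopping rule comes from the work of Ma and Tzamos (2023) on stopping a single information stream. Its random threshold goes back to the ski-rental strategy of Karlin et al. (1994).

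The new ingredients are a weighting of the decision-tree inequality that matches the sampling probabilities of TTTS (Lemmas 2 and 3), and a bound of two on the total weighted influence of the designs (Lemma 4).

## 2 Problem Formulation

There are $k\ge2$ designs. Design $i$ has a real-valued quality $\theta_i$, and its $s$-th measurement returns $Y_{i,s}$, which takes values in a standard Borel space. The best design $I^*=I^*(\theta)$ maximizes $\theta_i$, with ties going to the smallest index. All probabilities are computed under the experimenter's Bayesian model.

**Assumption 1.** *The random elements $(\theta_i,Y_{i,1},Y_{i,2},\dots)$, for $i=1,\dots,k$, are independent.*

**Policies and risk.** A policy $\pi$ chooses measurements adaptively, stops, and selects a design $\hat I$. It may use private randomness and full knowledge of the model. If it measures design $i$ a total of $N_i$ times, put
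$$
n(\pi)=\mathbf E\sum_i N_i,\qquad \delta(\pi)=\mathbf P(\hat I\ne I^*),\qquad R_c(\pi)=c\,n(\pi)+\delta(\pi).
$$
The optimal Bayes risk at cost $c>0$ is $R_c^*=\inf_\pi R_c(\pi)$.

**Posterior quantities.** For a given sampling rule, let $\mathcal F_t$ be the history after $t\ge0$ measurements, and let $M_{t,i}$ count those made on design $i$. Let $\psi_{t,i}$ be the conditional probability that the next measurement is of design $i$. Define
$$
\alpha_{t,i}=\mathbf P(I^*=i\mid\mathcal F_t),\qquad \varepsilon_t=1-\max_i\alpha_{t,i}.
$$
Thus $\varepsilon_t$ is the error probability of the best immediate selection. It is a minimum of martingales and hence a supermartingale. Since the likelihood of the history factors over designs, the *residuals* $(\theta_i,Y_{i,M_{t,i}+1},Y_{i,M_{t,i}+2},\dots)$ remain independent given $\mathcal F_t$.

**Posterior-based policies.** A policy is *posterior-based* if its decisions depend on the model only through the sequence of posterior distributions of $\theta$ seen so far. It may also use $c$, its own past actions and private randomness. It may not look ahead at how informative future measurements will be. The benchmark $R_c^*$ has no such restriction.

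## 3 Algorithms

We drop the time index and write $w_i=1/(1-\alpha_i)$. The rules are defined when $\varepsilon>0$. When $\varepsilon=0$ the best design is known, and sampling may be defined arbitrarily.

### 3.1 Top-Two Thompson Sampling (TTTS)

Draw $I\sim\alpha$. Draw $J\sim\alpha$ repeatedly until $J\ne I$. Measure $I$ or $J$ with equal probability. This is Russo's rule with $\beta=1/2$, and its sampling probabilities are
$$
\psi_i=\frac{\alpha_i}{2}\Big(1+\sum_{j\ne i}w_j\alpha_j\Big)=\frac12\sum_{j\ne i}(w_i+w_j)\,\alpha_i\alpha_j. \tag{1}
$$

### 3.2 Pivotal Sampling

The product $\alpha_i\alpha_j$ in (1) is the probability that $i$ wins one posterior draw and $j$ wins an independent one. Pivotal sampling redraws only coordinate $i$.

Let $\theta$ be a posterior draw, and obtain $\theta^{(i)}$ by replacing $\theta_i$ with an independent copy. For $j\neq i$, define
$$
q_{ij}=\mathbf P\big(I^*(\theta)=i,\ I^*(\theta^{(i)})=j\big),\qquad g_i=\sum_{j\ne i}(w_i+w_j)\,q_{ij}. \tag{2}
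$$
We call $g_i$ the *weighted influence* of design $i$. Pivotal sampling uses $\psi_i=g_i/\sum_j g_j$. The denominator is positive by Lemma 4.

When the marginal posteriors have continuous distribution functions $F_i$, each $q_{ij}$ is a one-dimensional integral:
$$
q_{ij}=\int F_i(1-F_i)\prod_{l\ne i,j}F_l\;dF_j .
$$

### 3.3 The Stopping Rule

Define a clock by $u_0=0$ and $u_{t+1}=u_t+1/\varepsilon_t$, where $1/0=\infty$. Given $H\ge0$, stop at
$$
\tau_H=\min\{t\ge0:\ u_{t+1}>H\}
$$
and select a design with the largest $\alpha_{\tau_H,i}$. The resulting error probability is
$$
r(H)=\mathbf E\,\varepsilon_{\tau_H}.
$$

The clock runs quickly once the posterior is confident. It also advances during a stalemate, so the rule eventually abandons ties that it cannot resolve. In particular, $\tau_H\le H$. Since $\tau_H$ is nondecreasing in $H$, optional stopping shows that $r$ is nonincreasing.

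## 4 Two Examples

Rules closely related to TTTS have no constant-factor guarantee, whatever stopping rule they use.

**Ordinary Thompson sampling.** Let $\theta_1=1$. Let $\theta_2$ equal $2$ with probability $p<1/2$ and $0$ otherwise. A measurement reveals the quality of the design measured. With $c=p^2$ we have $R_c^*\le p^2$.

Thompson sampling measures design 2 with probability $p$ in each round. If it is prepared to wait $T$ rounds for this, its risk is at least
$$
c\sum_{t<T}(1-p)^t+p(1-p)^T=p.
$$
Its ratio is therefore at least $1/p$.

**Deterministic choice of the top two.** Let the qualities be independent and uniform on $[0,1]$. Measurements of designs 1 and 2 are pure noise, and one measurement of any other design reveals its quality. Take $c=k^{-2}$. Measuring designs $3,\dots,k$ and selecting the best of them gives risk at most $3/k$.

Russo's top-two probability and top-two value rules, with ties broken by index, measure designs 1 and 2 forever. Their risk is at least $1-1/k$. In his model these rules have the same exponent as TTTS. In ours, the random choice of candidates matters.

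## 5 Main Theoretical Results

Throughout, set
$$
\kappa=1+\sqrt2\ \text{ for TTTS},\qquad \kappa=2\ \text{ for pivotal sampling}.
$$

**Theorem 1.** *Under Assumption 1, the following statements hold.*

1. *For either sampling rule, every $H>0$ and every policy $\pi$,*
$$
\mathbf E\,\tau_H\le \kappa\,n(\pi)+\delta(\pi)H,\qquad r(H)\le\delta(\pi)+\frac{\kappa\,n(\pi)}{H}.
$$

2. *Let $c>0$, and draw $H$ independently from the density proportional to $e^{cx}$ on $[0,\kappa/c]$. The policy that stops at $\tau_H$ has Bayes risk at most*
$$
\frac{\kappa}{1-e^{-\kappa}}\,R_c^*.
$$
*The factor is less than $2.66$ for TTTS and equals $2/(1-e^{-2})$ for pivotal sampling.*

3. *For every posterior-based policy, the supremum of $R_c/R_c^*$ over costs and models satisfying Assumption 1 is at least $2/(1-e^{-2})$. This is already true for $k=2$.*

Since $\tau_T\le T$, part 1 also gives a guarantee without a stopping rule. At every time $T\geq 1$,
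$$
\mathbf E\,\varepsilon_T\le\inf_\pi\big\{\delta(\pi)+\kappa\,n(\pi)/T\big\}.
$$

### 5.1 Reaching a Given Confidence Level

Let $n^*(\delta)=\inf\{n(\pi):\delta(\pi)\le\delta\}$ be the Bayesian sample complexity. Let $H_\delta$ be the smallest $H$ with $r(H)\le\delta$. It can be estimated by simulating the sampling rule under the prior, with no knowledge of $n^*$.

**Corollary 1.** *Suppose $0\le\delta'<\delta$ and $n^*(\delta')<\infty$. Then $H_\delta$ exists, and*
$$
\mathbf E\,\tau_{H_\delta}\le\frac{\kappa\,\delta}{\delta-\delta'}\;n^*(\delta').
$$

Taking $\delta'=\delta/2$ gives the bound $2\kappa\,n^*(\delta/2)$. So TTTS attains the optimal order of sample complexity whenever halving the error changes $n^*$ by a bounded factor. If $n^*$ is slowly varying at zero, as when $n^*(\delta)\sim A\log(1/\delta)$, the bound becomes $(\kappa+o(1))\,n^*(\delta)$.

The next result concerns $T_a=\min\{t:\varepsilon_t\le a\}$, the time reported in Russo's experiments.

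**Corollary 2.** *Let $a>0$ and $\lambda\in(0,1)$. For every policy $\pi$ there is an event $B$ such that*
$$
\mathbf P(B)\ge1-\frac{\delta(\pi)}{\lambda a},\qquad \mathbf E[T_a\mathbf 1_B]\le\frac{\kappa\,n(\pi)}{1-\lambda}.
$$

### 5.2 Identifying the Top $m$ Designs

Let $1\le m<k$, and let $S(\theta)$ be the set of the $m$ best designs under $\theta$. Russo proposed the following rule. Draw $\theta$ from the posterior, draw $\theta'$ until $S(\theta')\ne S(\theta)$, and measure a uniformly chosen member of $S(\theta)\triangle S(\theta')$. He conjectured that its exponent is at least half the optimum.

**Theorem 2.** *Consider the frequentist setting of Russo (2016), recalled in Appendix F, with true parameter $\theta^*$ and posterior $\Pi_t$. Let $\Gamma_m^*$ be the largest exponent of posterior convergence attainable by any sampling rule. Under the rule above, almost surely,*
$$
\liminf_{t\to\infty}-\frac1t\log\Pi_t\big(S(\theta)\ne S(\theta^*)\big)\ \ge\ \frac{\Gamma_m^*}{2}.
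$$

Section 7 gives a finite-sample result for the top-$m$ problem.

## 6 Analysis

### 6.1 Shared Measurements

Fix a policy $\pi$ with $n=n(\pi)<\infty$ and $\delta=\delta(\pi)$. Run $\pi$ and our sampling rule on the same observation sequences, with independent private randomness, and let our rule run forever. Here $\mathcal F_t$ is the history of our rule, while $N_i$ and $\hat I$ belong to $\pi$. Define
$$
e_t=\mathbf P(\hat I\ne I^*\mid\mathcal F_t),\qquad d_{t,i}=\mathbf P(N_i>M_{t,i}\mid\mathcal F_t),\qquad h_t=\sum_i\psi_{t,i}\,d_{t,i}.
$$

Call one of our measurements *shared* if $\pi$ reads the same observation at some point in its own run. Then $h_t$ is the conditional probability that measurement $t+1$ is shared. Our rule never reads an observation twice, so at most $\sum_iN_i$ of its measurements are shared. Therefore
$$
\sum_{t\ge0}\mathbf E\,h_t\le n. \tag{3}
$$

### 6.2 An Influence Inequality

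Let $X=(X_1,\dots,X_k)$ have independent coordinates, and let $X'$ be an independent copy. Write $X^{(i)}$ for $X$ with coordinate $i$ replaced by $X_i'$. A *query procedure* reads whole coordinates of $X$ one at a time and then gives an answer $A$. Each of its decisions is a measurable function of the coordinates already read. Let $d_i$ be the probability that it reads $X_i$.

**Lemma 1** (after O'Donnell et al., 2005). *Let $f(X)$ and $A$ take finitely many values. Suppose the real functions $\ell$ and $\rho$ satisfy $\ell(a,b')-\ell(a,b)\le\rho(b,b')$ for all $a,b,b'$. Then*
$$
\mathbf E\,\ell(A,f(X'))-\mathbf E\,\ell(A,f(X))\le\sum_i d_i\,\mathbf E\,\rho\big(f(X),f(X^{(i)})\big).
$$

Now suppose that $X_i$ includes $\theta_i$. Compute $\alpha$, $\varepsilon$ and $g$ from the law of $X$, and assume $\varepsilon>0$. We apply Lemma 1 to the loss $\ell(a,b)=w_a\mathbf 1\{a\ne b\}$, under which every uninformed guess has expected loss exactly one.

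**Lemma 2.** *Any query procedure with $\mathbf P(A\ne I^*)=e$ satisfies*
$$
1-\frac e\varepsilon\le\sum_i d_i\,g_i .
$$

So a procedure can improve on the immediate selection only by reading designs with large weighted influence.

### 6.3 Top-Two Sampling Tracks Influence

The next two lemmas use the fact that the target is the maximizer of independent variables.

**Lemma 3.** *The TTTS probabilities (1) satisfy $g_i\le\min\{1+\sqrt2,\ 2+2\varepsilon\}\,\psi_i$ for every $i$.*

**Lemma 4.** *The weighted influences satisfy $1\le\sum_i g_i\le2$.*

Both sampling rules therefore have $g_i\le\kappa\psi_i$. The constant in Lemma 3 tends to two as the posterior concentrates, in line with Russo's asymptotic factor.

**Proposition 1.** *For either sampling rule and every $t$, almost surely,*
$$
\varepsilon_t\le e_t+\kappa\,\varepsilon_t h_t. \tag{4}
$$

*Proof.* The claim is trivial if $\varepsilon_t=0$. Otherwise, condition on $\mathcal F_t$ and on the private randomness of $\pi$. Let $X_i$ be the residual of design $i$. These residuals are independent.

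The first $M_{t,i}$ observations of each design are now constants. Hence $\pi$ is a query procedure, which reads $X_i$ when it first requests observation $M_{t,i}+1$ of design $i$. Apply Lemma 2 and average over the private randomness of $\pi$. This gives
$$
1-e_t/\varepsilon_t\le\sum_i d_{t,i}\,g_{t,i}\le\kappa h_t .\qquad\blacksquare
$$

### 6.4 From One Step to the Whole Experiment

**Proposition 2.** *For either sampling rule and every $H>0$,*
$$
\mathbf E\,\tau_H\le\int_0^H r(x)\,dx\le\kappa n+\delta H .
$$

*Proof.* Let $\Delta_t$ be the length of $[u_t,u_{t+1})\cap[0,H]$. It is $\mathcal F_t$-measurable, and $\sum_t\Delta_t=H$. Also $\varepsilon_t\Delta_t\le1$, with equality for $t<\tau_H$. Since $\tau_x=t$ exactly when $u_t\le x<u_{t+1}$,
$$
\tau_H\le\sum_t\varepsilon_t\Delta_t=\int_0^H\varepsilon_{\tau_x}\,dx .
$$
Taking expectations gives the first inequality.

For the second, multiply (4) by $\Delta_t$ to obtain $\varepsilon_t\Delta_t\le e_t\Delta_t+\kappa h_t$. By the measurability of $\Delta_t$,
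$$
\sum_t\mathbf E[e_t\Delta_t]=\mathbf E\Big[\mathbf 1\{\hat I\ne I^*\}\sum_t\Delta_t\Big]=\delta H .
$$
Summing over $t$ and using (3) completes the proof. $\blacksquare$

*Proof of Theorem 1, parts 1 and 2.* Since $r$ is nonincreasing, $Hr(H)\le\int_0^Hr$. Part 1 now follows from Proposition 2.

For part 2, the threshold has density $\varphi$ and survival function $\bar\Phi$ on $[0,\kappa/c]$ given by
$$
\varphi(x)=\frac{c\,e^{cx}}{e^\kappa-1},\qquad \bar\Phi(x)=\frac{e^\kappa-e^{cx}}{e^\kappa-1}.
$$
Thus $c\bar\Phi+\varphi$ is the constant $c/(1-e^{-\kappa})$. By Proposition 2 and Fubini's theorem, the risk is
$$
\begin{aligned}
\int_0^{\kappa/c}\varphi(x)\big(c\,\mathbf E\tau_x+r(x)\big)\,dx
&\le\int_0^{\kappa/c}\big(c\bar\Phi(x)+\varphi(x)\big)\,r(x)\,dx\\
&\le\frac{c}{1-e^{-\kappa}}\Big(\kappa n+\frac{\delta\kappa}{c}\Big)
=\frac{\kappa}{1-e^{-\kappa}}\,R_c(\pi).
\end{aligned}
$$
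Take the infimum over $\pi$. $\blacksquare$

## 7 Extensions and Open Problems

**Unequal costs.** Suppose measuring design $i$ costs $c_i>0$. Compute $\psi_t$ as before and put $C_t=(\sum_j\psi_{t,j}/c_j)^{-1}$. Measure design $i$ with probability $C_t\psi_{t,i}/c_i$, and advance the clock by $C_t/\varepsilon_t$.

The next measurement has expected cost $C_t$ and expected shared cost $C_th_t$, where $h_t$ is still computed from $\psi_t$. Also $\varepsilon_t\Delta_t\le C_t$, with equality before stopping. So Proposition 2 holds with costs in place of counts. Taking $c=1$ in the law of $H$ gives the same Bayes-risk ratios.

**Top $m$ designs in finite samples.** Let the loss of selecting an $m$-set $A$ be $|A\setminus S(\theta)|$, which is a metric on $m$-sets. Let $\varepsilon$ be the smallest posterior expected loss, and put
$$
\alpha_i=\mathbf P(i\in S(\theta)),\qquad D=\sum_i\alpha_i(1-\alpha_i).
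$$
Measure design $i$ with probability $\psi_i=\alpha_i(1-\alpha_i)/D$.

The quantity $D$ is the expected distance between two independent posterior draws of $S(\theta)$, so $D\le2\varepsilon$. Redrawing $\theta_i$ changes $S(\theta)$ by at most one exchange, and only if the membership of $i$ changes. By Jensen's inequality, as in (5) below, this has probability at most $2\alpha_i(1-\alpha_i)$. Lemma 1, with both $\ell$ and $\rho$ equal to the metric, shows that a procedure with expected loss $e$ satisfies
$$
\varepsilon-e\le2D\sum_i d_i\psi_i\le4\varepsilon\sum_i d_i\psi_i .
$$
This is (4) with $\kappa=4$. Parts 1 and 2 of Theorem 1 therefore hold for this loss with $\kappa=4$, for all $m$ and $k$.

**Correlated or misspecified priors.** Suppose the true model has density between $a>0$ and $b$ with respect to a working model that satisfies Assumption 1. Risks are expectations of nonnegative variables, so running our policies under the working model multiplies the ratio by at most $b/a$. This covers the correlated priors in Russo's theory, with the uniform prior as the working model.

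Some restriction on dependence is necessary. If a design is known to be inferior but its measurement names the winner, TTTS never measures it.

**Opportunity cost.** No posterior-based policy has a constant ratio for the loss $\theta_{I^*}-\theta_{\hat I}$. Let the qualities be independent fair bits. Suppose that $j$ designs reveal their bit when measured, while the rest return blanks. The optimal risk is at most $2c+2^{-j}$.

If the informative designs are placed at random, a posterior-based policy finds one within $1/c$ measurements with probability at most $j/(ck)$. Its risk is then at least $1/2-o(1)$ as $k\to\infty$. A guarantee for this loss must use the observation model or restrict it.

**Remaining questions.** With the stopping rule of Theorem 1, the exact ratio of unmodified TTTS lies between $2.31$ and $2.66$, and we do not know its value. Our lower bound uses observations that are not identically distributed, so better constants may hold for Gaussian or Bernoulli models. We also do not obtain finite-sample guarantees for TTTS at a fixed parameter.

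## References

- Al-Thani, H., and Nagarajan, V. (2025). Identifying approximate minimizers under stochastic uncertainty. arXiv:2504.17019.
- Aronow, P. M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Bandyopadhyay, A., Juneja, S., and Agrawal, S. (2024). Optimal top-two method for best arm identification and fluid analysis. *NeurIPS*.
- Blanc, G., Lange, J., and Tan, L.-Y. (2021). Query strategies for priced information, revisited. *SODA*.
- Chaplick, S., Halldórsson, M. M., de Lima, M. S., and Tonoyan, T. (2021). Query minimization under stochastic uncertainty. *Theoretical Computer Science*. arXiv:2010.03517.
- Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30.
- Chick, S. E., and Frazier, P. (2012). Sequential sampling with economics of selection procedures. *Management Science* 58.
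- Guha, S., and Munagala, K. (2014). Stochastic regret minimization via Thompson sampling. *COLT*.
- Huang, Y., Hou, Y., and Tan, V. Y. F. (2026). Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.
- Jang, K., Komiyama, J., and Yamazaki, K. (2024). Fixed confidence best arm identification in the Bayesian setting. arXiv:2402.10429.
- Jourdan, M., and Degenne, R. (2023). Non-asymptotic analysis of a UCB-based top two algorithm. *NeurIPS*.
- Jourdan, M., Degenne, R., Baudry, D., de Heide, R., and Kaufmann, E. (2022). Top two algorithms revisited. *NeurIPS*.
- Kahan, S. (1991). A model for data in motion. *STOC*.
- Karlin, A. R., Manasse, M. S., McGeoch, L. A., and Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11.
- Ma, M., and Tzamos, C. (2023). Buying information for stochastic optimization. *ICML*.
- O'Donnell, R., Saks, M., Schramm, O., and Servedio, R. A. (2005). Every decision tree has an influential variable. *FOCS*.
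- Qin, C., Klabjan, D., and Russo, D. (2017). Improving the expected improvement algorithm. *NeurIPS*.
- Russo, A., and Pacchiano, A. (2026). The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843.
- Russo, D. (2016). Simple Bayesian algorithms for best-arm identification. arXiv:1602.08448. Journal version: *Operations Research* 68 (2020).
- Sellke, M., and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Shang, X., de Heide, R., Kaufmann, E., Ménard, P., and Valko, M. (2020). Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*.
- Yao, J., Zhao, J., and Zhou, X. (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
- You, W., Qin, C., Wang, Z., and Yang, S. (2023). Information-directed selection for top-two algorithms. *COLT*.

## A Outline

Appendix B proves Lemmas 1 and 2, and Appendix C proves Lemmas 3 and 4. Appendix D proves the two corollaries. Appendix E proves part 3 of Theorem 1, and Appendix F proves Theorem 2.

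## B The Influence Inequality

### B.1 Proof of Lemma 1

Let $i_1,\dots,i_L$ be the coordinates read on input $X$, in order. For $0\le s\le L$, let $Z^s$ agree with $X'$ on $i_1,\dots,i_s$ and with $X$ elsewhere. Thus $Z^0=X$.

Consider the event that the procedure reads exactly $j_1,\dots,j_s$, in that order, and answers $a$. It depends only on $X_{j_1},\dots,X_{j_s}$. On this event, $Z^L$ is assembled from variables independent of those, with one copy of each coordinate. So $Z^L$ has the law of $X$ and is independent of $A$. The left side of the lemma therefore equals
$$
\mathbf E\big[\ell(A,f(Z^L))-\ell(A,f(Z^0))\big]\le\mathbf E\sum_{s=1}^L\rho\big(f(Z^{s-1}),f(Z^s)\big).
$$

Next, the event that the first $s$ coordinates read are $j_1,\dots,j_{s-1},i$ depends only on $X_{j_1},\dots,X_{j_{s-1}}$. On this event, the pair $(Z^{s-1},Z^s)$ does not involve those variables, so it has the law of $(X,X^{(i)})$. The right side is thus
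$$
\sum_i\sum_{s=1}^k\mathbf P(L\ge s,\ i_s=i)\ \mathbf E\,\rho\big(f(X),f(X^{(i)})\big).
$$
For each $i$, the probabilities sum over $s$ to $d_i$. $\blacksquare$

### B.2 Proof of Lemma 2

Take $f=I^*$ and
$$
\ell(a,b)=w_a\mathbf 1\{a\ne b\},\qquad \rho(b,b')=w_b\mathbf 1\{b\ne b'\}.
$$
The difference $\ell(a,b')-\ell(a,b)$ is positive only if $a=b\ne b'$, and then it equals $w_b$. So Lemma 1 applies.

Since $A$ is independent of $X'$,
$$
\mathbf E\,\ell(A,f(X'))=\mathbf E[w_A(1-\alpha_A)]=1.
$$
Since $w_a\le1/\varepsilon$ for every $a$, we also have $\mathbf E\,\ell(A,f(X))\le e/\varepsilon$.

If redrawing $\theta_i$ changes the best design, then either the old or the new best design is $i$. The pair $(X,X^{(i)})$ is exchangeable, so a change from $i$ to $j$ and a change from $j$ to $i$ each have probability $q_{ij}$. Hence
$$
\mathbf E\,\rho\big(f(X),f(X^{(i)})\big)=\sum_{j\ne i}(w_i+w_j)\,q_{ij}=g_i.\qquad\blacksquare
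$$

## C Bounds on the Weighted Influences

Let $p_i=\mathbf P(I^*=i\mid\theta_j,\ j\ne i)$. It has mean $\alpha_i$, and we write $\sigma_i^2$ for its variance. Given the other qualities, the events $\{I^*(\theta)=i\}$ and $\{I^*(\theta^{(i)})=i\}$ are independent, each with probability $p_i$. Therefore
$$
\sum_{j\ne i}q_{ij}=\mathbf E[p_i(1-p_i)]=\alpha_i(1-\alpha_i)-\sigma_i^2. \tag{5}
$$

### C.1 Proof of Lemma 3

Fix $i$, and let $l$ maximize $\alpha_j$ over $j\ne i$. Put
$$
z=1-\alpha_l>0,\qquad y=1-\alpha_i-\alpha_l .
$$
Then $0\le y\le z$. Also $y\le\varepsilon$, because one of $i$ and $l$ has the largest posterior probability.

Since $w_j\le1/z$ for $j\ne i$, equation (5) gives
$$
g_i\le\alpha_i(1-\alpha_i)\Big(w_i+\frac1z\Big)=\alpha_i\,\frac{1+y}{z}.
$$
In (1), keep the term $j=l$ and use $w_j\ge1$ in the others. This gives
$$
2\psi_i\ge\alpha_i\Big(1+\frac{1-z}{z}+y\Big)=\alpha_i\,\frac{1+zy}{z}\ge\alpha_i\,\frac{1+y^2}{z}.
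$$
It follows that
$$
g_i\le\frac{2(1+y)}{1+y^2}\,\psi_i .
$$
The factor is at most $2+2\varepsilon$. Its maximum over $y\ge0$ is $1+\sqrt2$, attained at $y=\sqrt2-1$. $\blacksquare$

### C.2 Proof of Lemma 4

The lower bound is Lemma 2 applied to the procedure that reads every coordinate and answers $I^*$.

For the upper bound, define the column sums $s_j=\sum_{i\ne j}q_{ij}$. A column sum can exceed $\alpha_j(1-\alpha_j)$. We show that the variance term in (5) pays for the weighted excess.

*Step 1: $s_j\le\min\{1-\alpha_j,\ \sigma_j\}$.*

Fix $j$. For $i\ne j$, let $G_i$ be the conditional probability, given $\theta_j$, that $j$ beats $i$ under the tie-breaking rule. Put
$$
G=\prod_{i\ne j}G_i=\mathbf P(I^*=j\mid\theta_j).
$$
The event defining $q_{ij}$ says that $j$ is best under $\theta^{(i)}$ and loses to the original $\theta_i$. So $q_{ij}=\mathbf E[G(1-G_i)]$. Using $1-x\le\log(1/x)$, with $0\log(1/0)=0$, we get
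$$
s_j\le\mathbf E[G\log(1/G)].
$$
Since $x\log(1/x)\le1-x$, this gives $s_j\le1-\alpha_j$.

Let $v(x)=\mathbf P(G>x)$ for $x\in[0,1]$, and let $G'$ be an independent copy of $G$. Then
$$
\int_0^1v=\alpha_j,\qquad \int_0^1v^2=\mathbf E\min(G,G')=\mathbf E\,p_j^2 .
$$
To see the last equality, note that $G$ is nondecreasing in $\theta_j$. Both sides are therefore the probability that two independent copies of $\theta_j$ beat the same draw of the other qualities. Hence $\int_0^1(v-\alpha_j)^2=\sigma_j^2$.

The derivative of $x\log(1/x)$ is $\log(1/x)-1$. On $[0,1]$ this function has integral zero, and its square has integral one. By the Cauchy–Schwarz inequality,
$$
\mathbf E[G\log(1/G)]=\int_0^1\big(v(x)-\alpha_j\big)\big(\log(1/x)-1\big)\,dx\le\sigma_j .
$$

*Step 2: $\alpha_js_j\le\alpha_j^2(1-\alpha_j)+\sigma_j^2$.*

This is immediate if $s_j\le\alpha_j(1-\alpha_j)$. Otherwise, the two bounds of Step 1 give
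$$
\alpha_js_j-\alpha_j^2(1-\alpha_j)\le\alpha_js_j-\alpha_j^2s_j=\alpha_j(1-\alpha_j)s_j\le s_j^2\le\sigma_j^2 .
$$

*Step 3: summation.*

Since $w_j=1+w_j\alpha_j$, Step 2 yields
$$
w_js_j\le s_j+\alpha_j^2+w_j\sigma_j^2.
$$
Row and column sums have the same total, so (5) gives $\sum_js_j\le1-\sum_j\alpha_j^2$. Using (5) once more,
$$
\sum_ig_i=\sum_i\big(\alpha_i-w_i\sigma_i^2\big)+\sum_jw_js_j\le1+\sum_js_j+\sum_j\alpha_j^2\le2.\qquad\blacksquare
$$

## D Fixed-Confidence Guarantees

### D.1 Proof of Corollary 1

The map $H\mapsto\tau_H$ is right-continuous, and hence so is $r$. So $H_\delta$ exists whenever some $H$ has $r(H)\le\delta$.

Write $n'=n^*(\delta')$. Taking the infimum in Theorem 1 over policies with error at most $\delta'$ gives, for all $H>0$,
$$
r(H)\le\delta'+\kappa n'/H,\qquad \mathbf E\tau_H\le\kappa n'+\delta'H .
$$
The first inequality shows that $H_\delta\le\kappa n'/(\delta-\delta')$. The second then gives the claim. If $H_\delta=0$, the rule stops at once and there is nothing to prove. $\blacksquare$

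### D.2 Proof of Corollary 2

We may assume $n(\pi)<\infty$. Let $\nu$ be the first time at which $e_t>\lambda a$, and let $B=\{\nu=\infty\}$. The process $e_t$ is a nonnegative martingale with mean $\delta(\pi)$. The maximal inequality gives $\mathbf P(B^c)\le\delta(\pi)/(\lambda a)$.

For $t<\min(T_a,\nu)$ we have $e_t/\varepsilon_t\le\lambda$, so (4) gives $\kappa h_t\ge1-\lambda$. By (3),
$$
(1-\lambda)\,\mathbf E\min(T_a,\nu)\le\kappa\,n(\pi).
$$
On $B$ this minimum equals $T_a$. $\blacksquare$

## E The Lower Bound

Fix an integer $M\ge2$, and set
$$
p=M^{-2},\qquad \varepsilon=p^2,\qquad c=\varepsilon/M,\qquad z=1-1/M .
$$
Let $\theta_1$ equal $1$ with probability $p$ and $3$ otherwise. Independently, let $\theta_2$ equal $2$ with probability $p$ and $0$ otherwise. The prior error probability is $\varepsilon$.

For $i\in\{1,2\}$ and an integer $x\ge1$, define model $(i,x)$ as follows. Design $i$ reveals its quality at its $x$-th measurement. The other design reveals its quality at its $M^2$-th measurement. Every other measurement returns a blank.

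We average over models, choosing $i$ uniformly and, independently, $x$ with $\mathbf P(x>y)=z^{2y}$ for $y=0,1,\dots$.

*The optimal policy.* In model $(i,x)$, one can stop at once and incur risk $\varepsilon=cM$. Alternatively, one can reveal $\theta_i$, and reveal the other quality only if $\theta_i$ takes its rare value. This makes no errors and has expected cost $cx+pcM^2=cx+c$. The average optimal risk is therefore at most
$$
c\,\mathbf E\min(x,M)+c=c\,\frac{1-z^{2M}}{1-z^2}+c=\varepsilon\Big(\frac{1-e^{-2}}{2}+o(1)\Big)
$$
as $M\to\infty$.

*A posterior-based policy.* Fix its private randomness. Until a quality is revealed, the posterior equals the prior in every model. During this period the policy follows a fixed sequence of measurements, with a planned stopping time $T\le\infty$.

Let $t\le T$ with $t<M^2$, and suppose the first $t$ planned measurements assign $y_1$ and $y_2$ to the two designs. They are all blank with probability
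$$
\tfrac12\big(z^{2y_1}+z^{2y_2}\big)\ge z^{y_1+y_2}=z^t .
$$
If $T<M^2$, the average risk is at least
$$
c\sum_{t<T}z^t+\varepsilon z^T=\varepsilon .
$$
If $T\ge M^2$, the sampling cost alone is at least
$$
c\sum_{t<M^2}z^t\ge\varepsilon(1-e^{-M}).
$$

These bounds survive averaging over the private randomness. The supremum of the risk ratio over models is at least the ratio of the two average risks. Letting $M\to\infty$ gives $2/(1-e^{-2})$. $\blacksquare$

## F Proof of Theorem 2

**Setting.** In Russo (2016), observations of design $i$ are independent draws from a canonical one-parameter exponential family with parameter $\theta_i^*$. The $\theta_i^*$ are distinct, and $\theta^*$ lies in a bounded box $\Theta=(\underline\theta,\overline\theta)^k$. The prior density on $\Theta$ is bounded away from zero and infinity. The log-partition function has a bounded derivative on $[\underline\theta,\overline\theta]$.

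Write $\Psi_{t,i}=\sum_{s\le t}\psi_{s,i}$, and let $\mathrm{KL}$ be the Kullback–Leibler divergence within the family. Propositions 4 and 5 of that paper give the following facts, almost surely, under any sampling rule.

- **(a)** If $\Psi_{t,i}\to\infty$, the marginal posterior of $\theta_i$ concentrates at $\theta_i^*$.
- **(b)** Let $J$ be the set of designs with bounded $\Psi_{t,j}$. For nonempty open intervals $O_j\subset(\underline\theta,\overline\theta)$, we have $\inf_t\Pi_t(\theta_j\in O_j\text{ for all }j\in J)>0$.
- **(c)** For each nonempty open $O\subset\Theta$,
$$
-\log\Pi_t(O)=\inf_{\theta\in O}\sum_l\Psi_{t,l}\,\mathrm{KL}(\theta_l^*\,\|\,\theta_l)+o(t).
$$

Let $S^*=S(\theta^*)$. For $i\in S^*$ and $j\notin S^*$, put
$$
C_{ij}(\Psi)=\inf_{\theta\in\Theta:\ \theta_j>\theta_i}\ \sum_l\Psi_l\,\mathrm{KL}(\theta_l^*\,\|\,\theta_l),\qquad L_t=\min_{i\in S^*,\,j\notin S^*}C_{ij}(\Psi_t).
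$$
The function $C_{ij}$ depends only on $\Psi_i$ and $\Psi_j$. It is nondecreasing and homogeneous of degree one. In particular, $L_t$ is nondecreasing.

Up to a null set, $\{S(\theta)\ne S^*\}$ is the union of the events $\{\theta_j>\theta_i\}$ over these pairs. By (c),
$$
-\log\Pi_t(S(\theta)\ne S^*)=L_t+o(t). \tag{6}
$$
The optimal exponent is therefore
$$
\Gamma_m^*=\max_\psi\min_{i\in S^*,\,j\notin S^*}C_{ij}(\psi)>0,
$$
where the maximum is over probability vectors. Let $\psi^*$ attain it.

*Step 1: the posterior is consistent.*

Suppose some design $i$ has bounded $\Psi_{t,i}$. Choose a compact interval $K\subset(\underline\theta,\overline\theta)$ whose interior contains every $\theta_l^*$. Let $E_+$ and $E_-$ be the events that all other qualities lie in $K$, while $\theta_i$ lies above or below $K$ respectively. By (a) and (b), both have posterior probability bounded away from zero for large $t$.

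Design $i$ belongs to $S(\theta)$ on $E_+$ and does not on $E_-$. Hence
$$
\psi_{t,i}\ge\frac{\Pi_t(E_+)\,\Pi_t(E_-)}{2m},
$$
which contradicts the boundedness of $\Psi_{t,i}$. So (a) applies to every design, and $\Pi_t(S(\theta)=S^*)\to1$.

*Step 2: half of the effort goes to lagging designs.*

Fix $\eta>0$. Call design $i$ *lagging* at time $t$ if
$$
\Psi_{t,i}\le\psi_i^*\,\frac{L_t+\eta t}{\Gamma_m^*}.
$$
If neither $i\in S^*$ nor $j\notin S^*$ is lagging, then monotonicity and homogeneity give $C_{ij}(\Psi_t)\ge L_t+\eta t$. By (c) and (6),
$$
\Pi_t\big(\theta_j>\theta_i\ \big|\ S(\theta)\ne S^*\big)\le e^{-\eta t+o(t)}. \tag{7}
$$

By Step 1, the rule's first draw yields $S^*$ with probability tending to one. Its second draw $\theta'$ then comes from the posterior conditioned on $S'=S(\theta')\ne S^*$.

Every pair with $i\in S^*\setminus S'$ and $j\in S'\setminus S^*$ has $\theta_j'>\theta_i'$. By (7) and a union bound, with probability tending to one each such pair contains a lagging design. In that case, one of the sets $S^*\setminus S'$ and $S'\setminus S^*$ consists entirely of lagging designs. The two sets have equal size, so
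$$
\liminf_{t\to\infty}\sum_i\psi_{t,i}\,\mathbf 1\{i\text{ is lagging at }t\}\ge\frac12. \tag{8}
$$

*Step 3: counting.*

For each $i$, consider the last time $s\le t$ at which it is lagging, if there is one. Since $L_s+\eta s$ is nondecreasing,
$$
\sum_{s\le t}\psi_{s,i}\,\mathbf 1\{i\text{ is lagging at }s\}\le\psi_i^*\,\frac{L_t+\eta t}{\Gamma_m^*}.
$$
Summing over $i$ and using (8) gives
$$
\frac t2-o(t)\le\frac{L_t+\eta t}{\Gamma_m^*}.
$$
Letting $\eta\downarrow0$ shows that $\liminf_t L_t/t\ge\Gamma_m^*/2$. The theorem follows from (6). $\blacksquare$
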